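\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tmin}{t_{\min}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Diffusive speed limit for the synchronisation of a chain of weakly damped van der Pol oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
One van der Pol oscillator can be driven to its limit cycle far faster than it relaxes, at a finite energetic cost. Here we find how much of this acceleration survives in an extended system. We consider $N$ identical oscillators with damping $\mu$, joined in a chain by a dissipative coupling of order $\mu$ and driven at one end by an arbitrary force. They start on their limit cycles, with a monotonic phase profile of slope of order $\delta$, and the net work supplied may never exceed $W\ge1$. In the small damping limit, we prove that the minimum time for exact synchronisation is of order $D^2/[\mu\ln(1/\delta)]$, where $D=N-\log_3\ln(W+2)$. The upper and lower bounds match up to constants, uniformly for $e^{-c_0D}\le\delta\le1/N$, with $c_0$ fixed by the coupling. For $\delta=1/N$, the best shortcut thus gains a factor of order $\ln N$ over the natural relaxation time, whether the budget is unity or of order $\exp(3^{N/2})$. The lower bound holds for all $\mu\le1/D$ and stems from an inequality for general networks of bounded degree. For Rayleigh--van der Pol oscillators, it holds for every $\mu$.
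\end{abstract}

\maketitle

\begin{quotation}
Speed limits usually express a trade-off: a process can be made faster by spending more work. A relation of this kind has been found for the synchronisation of a single oscillator to its limit cycle.\cite{RM24} Many self-oscillating systems, however, consist of a large number of units, only a few of which can be driven. We show that the trade-off then almost disappears. In a chain of weakly damped, dissipatively coupled van der Pol oscillators, the non-linear friction screens a strong driving, and cubing the available work shortens the effective length of the chain by just one oscillator. Beyond the screening layer, phase differences are removed by diffusion. For slowly varying initial phases, this gives a minimum synchronisation time, which we determine up to a constant factor. A chain that starts from rest escapes this limit, and can be synchronised much sooner than one that is almost synchronised already.
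\end{quotation}

\section{Introduction}\label{sec:intro}

A self-sustained oscillator needs an infinite time to reach its limit cycle. For the van der Pol equation
\begin{equation}\label{eq:vdp}
 \ddot x+\mu(x^2-1)\dot x+x=0
\end{equation}
with $\mu\ll1$, the approach takes place over a long relaxation time $t_R$, of order $\mu^{-1}$. Impens and Gu\'ery-Odelin\cite{IG23} showed that a suitable force completes it in a finite time $t_f$, in the spirit of swift state-to-state transformations.\cite{GO23} R\'ios-Monje, Plata, Gu\'ery-Odelin and Prados\cite{RM24} then minimised the non-conservative work of such a shortcut, among trajectories in the dissipative region $|x|\ge1$. The minimum is proportional to $\mu/t_f$, so a finite cost buys an acceleration factor $t_R/t_f$ of order $\mu^{-2}$. The same authors later studied the minimum time under a bounded force.\cite{RM25} Both papers propose more complex self-oscillating systems as the next step.

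Much less is known for many oscillators. Aifer, Thingna and Deffner\cite{ATD} bounded the work and the rate of synchronisation for oscillators with a non-Hermitian coupling. O'Keeffe\cite{OK} studied the minimum time for all-to-all Kuramoto oscillators, each with its own control, by numerical optimisation and an analytical lower bound. In linear networks, the control energy grows exponentially with the distance between driver and target,\cite{Kl} but a controllable linear network can still be steered arbitrarily fast by increasing it. We know of no previous determination of the minimum synchronisation time, in terms of size and work, for a locally driven array of self-sustained oscillators.

In this work, we obtain such a law for a dissipatively coupled van der Pol chain driven at one end. Let $W\ge1$ bound the net work supplied up to any instant, and let the initial phase increase by an amount of order $\delta$ from each oscillator to the next. For $e^{-c_0D}\le\delta\le1/N$ and small enough $\mu$, we prove that
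\begin{equation}\label{eq:law}
 \tmin\asymp\frac{D^2}{\mu\ln(1/\delta)},\qquad D=N-\log_3\ln(W+2),
\end{equation}
where $\asymp$ means that the ratio of the two sides lies between positive constants. The lower bound covers forces of any shape and strength compatible with the budget. It therefore cannot rest on a phase reduction, or on averaging near the driven end. The upper bound gives exact synchronisation of the original equations.

The proofs draw on several known ideas. Superlinear absorption yields interior bounds that do not depend on boundary data,\cite{Ke,Os} and it is a known obstruction to the control of semilinear heat equations.\cite{AT} Constraints on the control also produce waiting times.\cite{PZ} Our weighted estimate combines Aronson's Gaussian weights\cite{Ar} with the bound of the energy flux by the dissipation used by Gallay and Slijep\v{c}evi\'c.\cite{GS} For the upper bound, we use the moment method,\cite{FR} which L\'opez and Zuazua\cite{LZ} applied to the discrete heat equation. We iterate linear controls in the manner of Alabau-Boussouira, Cannarsa and Urbani,\cite{ACU} and we exploit the flatness of a chain.\cite{FLMR,LMR}

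The paper is organised as follows. Section~\ref{sec:model} introduces the model and states the main theorem. The speed limit is derived in Sec.~\ref{sec:lower}, and protocols that attain it are built in Sec.~\ref{sec:upper}. Section~\ref{sec:phys} discusses the physical consequences. Section~\ref{sec:gen} treats the Rayleigh--van der Pol oscillator with arbitrary damping, and a chain starting from rest. We conclude in Sec.~\ref{sec:concl}. A linear control estimate is proved in the Appendix.

\section{Model}\label{sec:model}

We place identical oscillators on the $N$ nodes of a connected graph, and join neighbours, $k\sim j$, by resistors or dashpots:
\begin{equation}\label{eq:model}
 \ddot x_j+\mu(x_j^2-1)\dot x_j+x_j=\mu\kappa(\Delta\dot x)_j+F_j(t),
 \qquad (\Delta v)_j\equiv\sum_{k\sim j}(v_k-v_j).
\end{equation}
The coupling $\kappa>0$ is fixed. The forces $F_j$ are arbitrary integrable functions on a given set of driven nodes, and vanish elsewhere. We write $d_j$ for the graph distance from $j$ to this set. By \emph{the chain} we mean the path $1,\dots,N$ with only the first node driven, so that $d_j=j-1$.

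Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and on the maximum degree of the graph, as do the constants in $O(\cdot)$. They may change from line to line, unless they carry a subscript. The symbol $\|\cdot\|$ denotes the supremum norm.

Let $x=X(\Omega t+\theta)$ be the limit cycle of Eq.~\eqref{eq:vdp}, with $X$ of period $2\pi$ and maximal at zero. Its phase plane points are $\bm X(\theta)=(X(\theta),\Omega\,\partial_\theta X(\theta))$. By the Poincar\'e--Lindstedt theory,\cite{Ve} $X$ and $\Omega$ depend smoothly on $\mu$ down to $\mu=0$, and
\begin{equation}
 X(\theta)=2\cos\theta+O(\mu),\qquad \Omega=1+O(\mu^2).
\end{equation}
The network is \emph{synchronised} when all the points $(x_j,\dot x_j)$ equal the same $\bm X(\theta)$. It then stays synchronised once the forces are switched off. As in Ref.~\onlinecite{RM24}, the final point on the cycle is free.

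A protocol of duration $t_f$ has \emph{budget} $W\ge1$ if
\begin{equation}\label{eq:budget}
 \int_0^t ds\,\sum_jF_j(s)\,\dot x_j(s)\le W,\qquad 0\le t\le t_f .
\end{equation}
Thus $W$ is the initial charge of an ideal battery, which also stores any work returned by the oscillators. We denote by $\tmin$ the infimum of the durations of the synchronising protocols with budget $W$, and we define
\begin{equation}
 \ell\equiv\log_3\ln(W+2),\qquad D\equiv N-\ell .
\end{equation}

\begin{theorem}\label{th:main}
There are $c_0,c,C>0$, depending only on $\kappa$, with the following property. Let $N\ge2$, $W\ge1$ and $e^{-c_0D}\le\delta\le1/N$. Let the chain start from $(x_j,\dot x_j)=\bm X(\theta_j)$, where $\delta/2\le\theta_{j+1}-\theta_j\le\delta$. Then
\begin{equation}\label{eq:main}
 \frac{c\,D^2}{\mu\ln(1/\delta)}\le\tmin\le\frac{C\,D^2}{\mu\ln(1/\delta)}
\end{equation}
for $0<\mu\le\mu_0$, where $\mu_0>0$ may depend on $\kappa$, $N$, $W$ and the phases.

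The lower bound holds for all $0<\mu\le1/D$. It remains valid if the oscillators are only required to end within a distance $c\,\delta D$ of a common point of the cycle.
\end{theorem}

The assumption on $\delta$ implies $N\ge D\ge c_0^{-1}\ln N$. We choose $c_0$ last, and may therefore take $D$ and $N$ larger than any given constant.

It is convenient to use the Li\'enard variables
\begin{equation}
 y_j\equiv\dot x_j-\mu f_j,\qquad f_j\equiv x_j-\tfrac13x_j^3+\kappa(\Delta x)_j,
\end{equation}
for which $\dot x_j=y_j+\mu f_j$ and $\dot y_j=-x_j+F_j$. In terms of $Z_j\equiv(x_j+iy_j)/2$,
\begin{equation}\label{eq:Z}
 \dot Z_j=-iZ_j+\frac\mu2f_j+\frac i2F_j,\qquad
 f_j=G_j(Z)+\overline{G_j(Z)}-\tfrac13\bigl(Z_j^3+\bar Z_j^3\bigr),
\end{equation}
where
\begin{equation}
 G_j(Z)\equiv(1-|Z_j|^2)Z_j+\kappa(\Delta Z)_j .
\end{equation}
In this coordinate, the cycle of an isolated oscillator is a curve $\zeta(\theta)=e^{-i\theta}+O(\mu)$. Primes denote derivatives with respect to the slow time $\tau\equiv\mu t/2$, and $\tau_f\equiv\mu t_f/2$.

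\section{Speed limit}\label{sec:lower}

In this section the graph is arbitrary. We fix $T$ with $2\le T\le\mu^{-2}$, and a protocol with budget $W$ and $\tau_f\le T$. All estimates refer to $0\le\tau\le\tau_f$.

\subsection{Screening of the driving}\label{sec:screen}

The driven oscillators may reach huge amplitudes. Each further oscillator, however, essentially takes the cube root of the amplitude it receives.

\begin{lemma}\label{le:screen}
Suppose that $|x_j(0)|,|\dot x_j(0)|\le3$ for all $j$. Let
\begin{equation}\label{eq:l1}
 \ell_1\equiv\bigl\lceil\ell+C_1\ln(T+\ln N)\bigr\rceil ,
\end{equation}
with $C_1$ large enough. Then $\ell_1\ge4$, and $|Z_j(\tau)|\le C$ whenever $d_j\ge\ell_1-3$.
\end{lemma}

\begin{proof}
The coupling is dissipative, so the energy $E=\frac12\sum_j(x_j^2+\dot x_j^2)$ obeys $\dot E\le2\mu E+\sum_jF_j\dot x_j$. Equation~\eqref{eq:budget} and Gronwall's inequality give
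\begin{equation}\label{eq:crude}
 E\le(9N+W)e^{4T}.
\end{equation}
At an undriven node, Young's inequality yields
\begin{equation}\label{eq:local}
 (x_j^2+y_j^2)'=4x_jf_j\le-x_j^4+C+C\sum_{k\sim j}|x_k|^{4/3}.
\end{equation}
For integer $s\ge0$, let $\cM_s$ be the largest of $1$ and the numbers $T^{-1}\int_0^{\tau_f}x_j^4\,d\tau$ with $d_j\ge s$. Integrating Eq.~\eqref{eq:local} and using H\"older's inequality, we get
\begin{equation}\label{eq:cube}
 \cM_{s+1}\le C\cM_s^{1/3},\qquad\text{hence}\qquad \ln\cM_s\le C+3^{-s}\ln\cM_0 .
\end{equation}
By Eq.~\eqref{eq:crude}, $\ln\cM_0\le C[\ln(W+2)+T+\ln N]$. Therefore $\cM_{s_1}\le C$ for $s_1=\lceil\ell+\log_3(1+T+\ln N)\rceil$. Integrating Eq.~\eqref{eq:local} once more,
\begin{equation}\label{eq:poly}
 x_j^2+y_j^2\le CT,\qquad d_j>s_1 .
\end{equation}

It remains to remove the factor $T$. The function $H_j=x_j^2+y_j^2-\mu x_jy_j$ lies between $\frac12$ and $\frac32$ times $x_j^2+y_j^2$. At an undriven node,
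\[
 (\mu x_jy_j)'=2(y_j^2-x_j^2)+2\mu y_jf_j .
\]
For $d_j>s_1$, we have $\mu|y_j|\le C\mu\sqrt T\le C$. Also, $|f_j|\le C(1+|x_j|^3+\sum_{k\sim j}|x_k|)$. The quartic term in Eq.~\eqref{eq:local} absorbs the lower powers of $x_j$, and thus
\[
 H_j'\le-H_j+C+C\sum_{k\sim j}H_k^{2/3}.
\]
Let $\mathcal P_s$ be the largest of $1$ and the values $H_j(\tau)$ with $d_j\ge s$. Then $\mathcal P_{s+1}\le C\mathcal P_s^{2/3}$ for $s>s_1$, while $\mathcal P_{s_1+1}\le CT$. After at most $C\ln T$ further steps, $\mathcal P_s\le C$.
\end{proof}

\subsection{Gradient form of the dynamics}\label{sec:grad}

From now on, we work in the region $V\equiv\{j:d_j\ge\ell_1\}$. All nodes within distance three of $V$ are undriven and have bounded amplitudes. They need not be close to the limit cycle. We assume $\mu\le\mu_1$, with $\mu_1$ a small constant, and change variables so that the dynamics becomes a gradient flow up to a small error. It is essential that this error vanishes on the synchronised states.

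First, we remove the non-resonant terms of Eq.~\eqref{eq:Z}. Let
\[
 Q_j=\frac{i}{24}\Bigl[6\,\overline{G_j(Z)}+2Z_j^3-\bar Z_j^3\Bigr].
\]
Along $\dot Z=-iZ$, the operator $d/dt+i$ multiplies the three terms by $2i$, $-2i$ and $4i$, respectively. Hence $\tilde Y_j=Z_j+\mu Q_j$ satisfies
\begin{equation}\label{eq:nf}
 \frac{d\tilde Y_j}{dt}=-i\tilde Y_j+\frac\mu2G_j(Z)+O(\mu^2).
\end{equation}

Second, we make the cycle exactly circular. On the cycle of an isolated oscillator, write $\tilde Y=e^{-i\theta}+\mu\gamma_1(\theta)+O(\mu^2)$. Since $G=O(\mu)$ there and $\Omega=1+O(\mu^2)$, Eq.~\eqref{eq:nf} gives $\partial_\theta\gamma_1=-i\gamma_1$. So $\gamma_1=\gamma e^{-i\theta}$ for a constant $\gamma$, and $(1-\mu\gamma)\tilde Y$ differs from $e^{-i\theta}$ by $\mu^2$ times a smooth function of $(\theta,\mu)$. We regard this function as a function of $\arg\zeta(\theta)$, and extend it to the plane with a radial cutoff. This provides a smooth $\sigma(Z,\mu)$ such that
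\[
 \Psi(Z)\equiv(1-\mu\gamma)\bigl[Z+\mu Q^0(Z)\bigr]+\mu^2\sigma(Z,\mu)
 \quad\text{satisfies}\quad \Psi(\zeta(\theta))=e^{-i\theta}.
\]
Here, $Q^0$ is $Q_j$ without the coupling term. We define
\begin{equation}\label{eq:B}
 Y_j\equiv\Psi(Z_j)+\frac{i\mu\kappa}4(1-\mu\gamma)(\Delta\bar Z)_j,\qquad B_j\equiv e^{i\Omega t}Y_j .
\end{equation}
Because $Y_j=(1-\mu\gamma)\tilde Y_j+\mu^2\sigma(Z_j,\mu)=Z_j+O(\mu)$, Eq.~\eqref{eq:nf} becomes
\begin{equation}\label{eq:Bdyn}
 B_j'=G_j(B)+\mu e^{i\Omega t}R_j .
\end{equation}
The remainder $R_j$ is a smooth function of the $Z_k$ within distance two of $j$. On bounded sets, it is bounded and Lipschitz, uniformly in $\mu$. If all these $Z_k$ equal the same $\zeta(\theta)$, then $G_j(B)=0$ and $\dot Y_j=-i\Omega Y_j$, so that $R_j=0$.

The vector field $G$ is minus the gradient of $\sum_j\cE_j$, with the Ginzburg--Landau density
\begin{equation}
 \cE_j\equiv\frac14(1-|B_j|^2)^2+\frac\kappa4\sum_{k\sim j}|B_k-B_j|^2 .
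\end{equation}
With $\langle v,w\rangle\equiv\re(\bar vw)$, differentiation gives the local balance
\begin{equation}\label{eq:balance}
 \cE_j'=-\langle G_j(B),B_j'\rangle+\sum_{k\sim j}J_{jk},\qquad
 J_{jk}\equiv\frac\kappa2\langle B_k-B_j,B_k'+B_j'\rangle=-J_{kj}.
\end{equation}

To compare $R_j$ with $\cE_j$, we introduce
\[
 g_j\equiv\dist(Z_j,\zeta)+\sum_{k\sim j}|Z_k-Z_j|,\qquad \hat g_j\equiv g_j+\sum_{k\sim j}g_k .
\]
For $j\in V$,
\begin{equation}\label{eq:g}
 |R_j|+\cE_j^{1/2}\le C\hat g_j,\qquad g_j\le C\cE_j^{1/2}+C\mu\hat g_j .
\end{equation}
The first inequality holds because all the $Z_k$ within distance two of $j$ lie within $C\hat g_j$ of one point of $\zeta$. For the second, note that $\Psi$ is $O(\mu)$-close to the identity in $C^1$ on a fixed large disc. It is thus bi-Lipschitz there, and it maps $\zeta$ onto the unit circle. It then suffices to use $|Y_k-\Psi(Z_k)|\le C\mu g_k$ and $\bigl||Y_j|-1\bigr|\le2\cE_j^{1/2}$.

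\subsection{Lower bound on the connection time}\label{sec:bound}

We can now show that distant oscillators barely move relative to one another, whatever the driving does.

\begin{theorem}\label{th:net}
Let $\mu\le\mu_1$, and let $L$ be an integer with $2\le L\le T\le\mu^{-2}$. Let the oscillators start from $\bm X(\theta_j)$, with $|\theta_j-\theta_k|\le\delta$ for neighbours. Suppose that a protocol with budget $W$ and $t_f\le2T/\mu$ leaves all of them within a distance $\eta$ of a common point of the cycle. Then, with $V=\{j:d_j\ge\ell_1\}$ and $S=\{j:d_j\ge\ell_1+L\}$,
\begin{equation}\label{eq:net}
 \min_{\omega\in\mathbb C}\sum_{j\in S}|e^{i\theta_j}-\omega|^2
 \le C|V|\Bigl(\eta^2+T\delta^2+T^2e^{-cL^2/T}\Bigr).
\end{equation}
The constants $\mu_1$, $c$ and $C$ depend only on $\kappa$ and the maximum degree.
\end{theorem}

\begin{proof}
We may assume $\eta,\delta\le1$. On $V$, we define the weights
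\[
 \rho_j(\tau)\equiv\exp\Bigl(-\frac{\alpha s_j^2}{2T-\tau}\Bigr),\qquad s_j\equiv\max(0,\ell_1+L-d_j),
\]
with $0<\alpha\le1$ to be chosen, and we set $\mathcal L\equiv\sum_V\rho_j\cE_j$. The weights equal one on $S$. At nodes with a neighbour outside $V$, they are at most $\beta\equiv e^{-\alpha L^2/2T}$. By Lemma~\ref{le:screen}, the terms below that involve such a neighbour add up to $O(|V|\beta)$. Since $s_j\le T$, the weights of neighbours in $V$ have a bounded ratio, and
\[
 |\rho_j-\rho_k|\le C\alpha\rho_j\,\frac{s_j+1}{2T-\tau}.
\]

We estimate the two terms of Eq.~\eqref{eq:balance} in turn. Equation~\eqref{eq:Bdyn} gives
\[
 \langle G_j(B),B_j'\rangle\ge\tfrac34|B_j'|^2-\mu^2|R_j|^2 .
\]
By the second inequality in Eq.~\eqref{eq:g},
\[
 \sum_V\rho_j\hat g_j^2\le C\sum_V\rho_jg_j^2+C|V|\beta
 \le C\mathcal L+C\mu^2\sum_V\rho_j\hat g_j^2+C|V|\beta .
\]
For small $\mu_1$, the middle term can be absorbed on the left. The first inequality in Eq.~\eqref{eq:g} then yields $\sum_V\rho_j|R_j|^2\le C\mathcal L+C|V|\beta$.

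For the flux, we use its antisymmetry and the bound $|J_{jk}|\le C(\cE_j^{1/2}|B_j'|+\cE_k^{1/2}|B_k'|)$:
\[
 \sum_{j\in V}\rho_j\sum_{k\sim j}J_{jk}
 \le\frac14\sum_V\rho_j|B_j'|^2+C\alpha^2\sum_V\frac{s_j^2+1}{(2T-\tau)^2}\rho_j\cE_j+C|V|\beta .
\]
On the other hand, $\rho_j'=-\alpha s_j^2\rho_j/(2T-\tau)^2$. We fix $\alpha$ so small that this derivative dominates the term proportional to $s_j^2$. We arrive at
\begin{equation}\label{eq:weighted}
 \mathcal L'+\frac12\sum_V\rho_j|B_j'|^2\le C(T^{-2}+\mu^2)\mathcal L+C|V|\beta .
\end{equation}

Initially, $Z_j=\zeta(\theta_j)+O(\delta)$. Hence $B_j(0)=e^{-i\theta_j}+O(\delta)$ and $\mathcal L(0)\le C|V|\delta^2$. As $\mu^2T\le1$, Gronwall's inequality and the Cauchy--Schwarz inequality give
\[
 \sum_S|B_j(\tau_f)-B_j(0)|^2\le T\int_0^{\tau_f}d\tau\sum_S|B_j'|^2\le CT|V|(\delta^2+T\beta).
\]
At the final time, all the $B_j$ lie within $C\eta$ of one complex number. This proves Eq.~\eqref{eq:net}.
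\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
We take
\[
 T=\frac{c_1D^2}{\ln(1/\delta)},\qquad L=\lfloor D/4\rfloor,\qquad \eta=c_1\delta D,
\]
with $c_0\le c_1\le1$. Then $D\le T\le D^2\le\mu^{-2}$, and $\mu\le1/D\le\mu_1$. Since $\ln N\le D$, we have $\ell_1\le\ell+C\ln D\le\ell+D/4$. Thus $|V|\le D$, and $S$ consists of at least $D/2$ consecutive nodes.

The initial phases span at most one radian. The left side of Eq.~\eqref{eq:net} is therefore
\[
 \frac1{2|S|}\sum_{j,k\in S}|e^{i\theta_j}-e^{i\theta_k}|^2\ge c\,\delta^2D^3 .
\]
Moreover, $T\le\delta^{-2}$, so $Te^{-cL^2/T}\le\delta^{-2+c/c_1}\le\delta^2$ for small $c_1$. The right side of Eq.~\eqref{eq:net} is then at most $Cc_1\delta^2D^3$. For small enough $c_1$, this is a contradiction. Hence $t_f>2T/\mu$.
\end{proof}

\section{Protocols that attain the speed limit}\label{sec:upper}

We now restrict ourselves to the chain, and apply a resonant force with a slowly varying complex envelope $u$,
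\begin{equation}\label{eq:force}
 F_1(t)=2\mu\im\bigl[u(\tau)e^{-it}\bigr].
\end{equation}
By Eq.~\eqref{eq:Z}, $(e^{it}Z_j)'=e^{it}f_j+(u-\bar ue^{2it})\delta_{j1}$, where $\delta_{j1}$ is the Kronecker delta. Averaging over $t$ gives
\begin{equation}\label{eq:avg}
 A_j'=G_j(A)+u\,\delta_{j1}
\end{equation}
for the amplitudes $A_j\simeq e^{it}Z_j$. We call a state of this averaged chain synchronised if all the $A_j$ equal the same number of modulus one. The \emph{averaged cost} of a protocol is $4\int d\tau\,|\re(\bar A_1u)|$. We first steer Eq.~\eqref{eq:avg}, and return to the exact dynamics in Sec.~\ref{sec:exact}.

\subsection{Synchronisation at low cost}\label{sec:cheap}

Consider an averaged chain with $n$ nodes. We write $A_j=(1+r_j)e^{i\phi_j}$ and $q_j=\phi_{j+1}-\phi_j$, and we take $u=(a+ib)A_1$, with real controls $a(\tau)$ and $b(\tau)$. For $\|r\|,\|q\|\le1/2$,
\begin{subequations}\label{eq:polar}
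\begin{align}
 r_j'&=-2r_j+\kappa(\Delta r)_j+a\,\delta_{j1}+O\bigl(\|r\|^2+\|q\|^2+|a|\,\|r\|\bigr),\\
 \phi_j'&=\kappa(\Delta\phi)_j+b\,\delta_{j1}+O\bigl(\|r\|\,\|q\|+\|q\|^3\bigr).
\end{align}
\end{subequations}
The linear parts are discrete heat equations. They are controlled by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{le:heat}
Let $n\ge2$, $0<T\le n^2$ and $M=n^2/T$. For every $v(0)\in\mathbb R^n$, there is a function $b\in C^\infty(\mathbb R)$, supported in $[T/2,T]$, such that the solution of $v_j'=\kappa(\Delta v)_j+b\,\delta_{j1}$ vanishes at time $T$, and
\begin{equation}\label{eq:heat}
 \|b^{(m)}\|\le C^m\,m!^3\,e^{CM}\,\frac{\|v(0)\|}{n},\qquad m\ge0 .
\end{equation}
\end{lemma}

We also need the smoothing estimate
\begin{equation}\label{eq:smooth}
 \bigl|(e^{\kappa\tau\Delta}v)_{j+1}-(e^{\kappa\tau\Delta}v)_j\bigr|\le C(1+\tau)^{-1/2}\|v\| .
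\end{equation}
To see it, extend $v$ to $\mathbb Z$ by reflections. The heat kernel on $\mathbb Z$ is symmetric and unimodal. Its total variation is thus twice its maximum, which is $O((1+\tau)^{-1/2})$.

\begin{lemma}\label{le:local}
Let $n$ exceed a suitable constant, and suppose that initially $\|r\|,\|q\|\le\varepsilon\le n^{-2/3}$. There are smooth controls $a,b$ that synchronise the averaged chain within a time $Cn^2/\ln(1/\varepsilon)$. They vanish near $\tau=0$ and after synchronisation, and satisfy $\|a^{(m)}\|,\|b^{(m)}\|\le C^mm!^3$. Along the protocol $\|A\|\le2$, and the averaged cost is at most $C\varepsilon^{3/4}$.
\end{lemma}

\begin{proof}
We describe one step, of duration $T=n^2/M$ with $M\ge1$. We obtain $b$ from Lemma~\ref{le:heat} with initial data $\phi_j(0)-\phi_1(0)$, whose norm is at most $n\varepsilon$. We obtain $e^{2\tau}a$ from the same lemma with initial data $r(0)$. Let $r^{\rm lin}$ and $q^{\rm lin}$ come from the solution of Eq.~\eqref{eq:polar} without the remainders. Both vanish at time $T$.

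The differences $q^{\rm lin}$ solve the discrete heat equation with boundary values $q_0=-b/\kappa$ and $q_n=0$. We apply the maximum principle to $q^{\rm lin}$ and Duhamel's formula to $r^{\rm lin}$. With $K=e^{CM}$,
\[
 \|q^{\rm lin}(\tau)\|\le K\varepsilon,\qquad \|r^{\rm lin}(\tau)\|\le e^{-\tau}K\varepsilon,\qquad |a|\le e^{-T}K\varepsilon .
\]

Now apply the same controls to the non-linear system. As long as $\|r\|,\|q\|\le2K\varepsilon\le1/2$, the term $-2r_j$ ensures that $\|r-r^{\rm lin}\|\le C(K\varepsilon)^2$. The remainder in the phase equation is then at most $C(K\varepsilon)^2(e^{-\tau}+K\varepsilon)$. By Eq.~\eqref{eq:smooth} and $\sqrt T\le n\le\varepsilon^{-3/2}$,
\[
 \|q-q^{\rm lin}\|\le C(K\varepsilon)^2\bigl(1+\sqrt T\,K\varepsilon\bigr)\le CK^3\varepsilon^{3/2}.
\]
Both deviations are thus at most $e^{C_2M}\varepsilon^{3/2}$, for a constant $C_2$ such that $e^{C_2M}\ge K$. We choose $M=\ln(1/\varepsilon)/4C_2$, which is at least one for large $n$. Then $K\varepsilon\le\varepsilon^{3/4}\le1/4$, and the deviations are at most $\varepsilon^{5/4}<K\varepsilon$. The assumed bounds therefore persist during the whole step, and at its end $\|r\|,\|q\|\le\varepsilon^{5/4}$.

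We repeat the step with $\varepsilon_k=\varepsilon^{(5/4)^k}$, $k\ge0$. The durations
\[
 T_k=\Bigl(\frac45\Bigr)^k\frac{4C_2n^2}{\ln(1/\varepsilon)}
\]
have the required sum. At the limiting time $r=q=0$, and the phases converge because their derivatives are bounded. During step $k$, the $m$th derivatives of $a$ and $b$ are at most $C^mm!^3\varepsilon_k^{3/4}$. Hence the controls extend smoothly by zero. Finally, the averaged cost is at most $16\int|a|\,d\tau\le16\sum_kT_ke^{-T_k}\varepsilon_k^{3/4}\le C\varepsilon^{3/4}$.
\end{proof}

\subsection{Use of a large budget}\label{sec:relay}

A large budget allows us to turn the first oscillators into a relay, which delivers a small control deep inside the chain.

\begin{lemma}\label{le:relay}
Under the assumptions of Theorem~\ref{th:main}, a smooth control $u$ synchronises the averaged chain from $A_j(0)=e^{-i\theta_j}$ within a time $CD^2/\ln(1/\delta)$, with averaged cost at most $W/2$.
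\end{lemma}

\begin{proof}
If $\ell\le N/2$, we apply Lemma~\ref{le:local} with $n=N\le2D$ and $\varepsilon=\delta$. Assume then that $\ell>N/2$. Let $\nu=\lfloor\ell\rfloor-C_3$, where the integer $C_3$ is fixed below. Since $D$ is large, $\nu\ge N/3$. The \emph{tail} $\nu+1,\dots,N$ has $n$ nodes, with $D\le n\le2D$.

We say that a function $w$ belongs to $\cG(\Gamma)$, with $\Gamma\ge1$, if $\|w^{(m)}\|\le\Gamma^{m+1}m!^3$ for all $m\ge0$. By Leibniz's rule and $(m+1)^3\le8^m$,
\begin{equation}\label{eq:rules}
 w_1,w_2,w_3\in\cG(\Gamma)\ \Longrightarrow\
 w_1+w_2\in\cG(2\Gamma),\quad w_1'\in\cG(8\Gamma^2),\quad w_1w_2w_3\in\cG(3\Gamma^3).
\end{equation}

\emph{Motion of the tail.} We regard the tail as a separate averaged chain, with a control $\tilde u$ at node $\nu+1$. Let $A^0$ be the undriven solution for the whole chain. Let $h\in\cG(C)$ equal one near $\tau=0$ and vanish for $\tau\ge1$. (One may integrate the function $\chi$ of the Appendix, with $T=M=1$.) For $0\le\tau\le1$, we take
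\[
 \tilde u=u_0\equiv\kappa h\,(A^0_\nu-A^0_{\nu+1}).
\]
The constant configuration $e^{-i\theta_j}$ solves the undriven equations, both for the chain and for the tail, up to an error $O(\delta)$. Gronwall's inequality shows that $A^0$ stays within $C\delta$ of it for $\tau\le1$. Hence $u_0=O(\delta)$, and the tail also stays within $C\delta$ of it. From $\tau=1$ on, we apply Lemma~\ref{le:local} to the tail, with $\varepsilon=C\delta\le n^{-2/3}$. The tail is synchronised at a time $T\le CD^2/\ln(1/\delta)$.

Altogether, $\tilde u=u_0+(a+ib)A_{\nu+1}$. We claim that $\tilde u$ and the tail amplitudes belong to $\cG(C)$. Suppose for the moment that $u_0\in\cG(C)$. Suppose also that $\|A^{(k)}\|\le2\Gamma^kk!^3$ on the tail for $k\le m$, which is true for $m=0$. Differentiating the cubic equation of motion $m$ times gives
\[
 \|A^{(m+1)}\|\le C(m+1)^2\Gamma^mm!^3\le2\Gamma^{m+1}(m+1)!^3,
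\]
provided that $\Gamma$ is a large enough constant. The same induction without controls applies to $A^0$ on $[0,1]$, and shows that indeed $u_0\in\cG(C)$. This proves the claim.

\emph{Motion of the relay.} We define $A_\nu=A_{\nu+1}+\tilde u/\kappa$, so that the coupling to node $\nu$ supplies $\tilde u$. Then we solve each equation of motion for the preceding amplitude:
\begin{equation}\label{eq:flat}
 A_{j-1}=2A_j-A_{j+1}+\kappa^{-1}\bigl[A_j'-(1-|A_j|^2)A_j\bigr],\qquad j=\nu,\dots,2 .
\end{equation}
With $u=A_1'-G_1(A)$, this is a solution of Eq.~\eqref{eq:avg} on the whole chain. Near $\tau=0$, the tail coincides with $A^0$ by uniqueness. So does the relay, by its definition, and the initial condition is met. For $\tau\ge T$, Eq.~\eqref{eq:flat} makes all the amplitudes equal to the constant value of the tail.

By Eq.~\eqref{eq:rules}, each use of Eq.~\eqref{eq:flat} replaces $\Gamma$ by at most $C\Gamma^3$. Hence $\|A_1\|,\|u\|\le\exp(C3^\nu)$. As $T\le CN^2$ and $\nu\ge N/3$, the averaged cost is at most $\exp(C_43^\nu)$, with $C_4$ independent of $C_3$. We choose $C_3$ so that $C_43^{-C_3}\le1/2$. The cost is then at most $\exp(3^\ell/2)=(W+2)^{1/2}$, which is less than $W/2$ because $W$ is large.
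\end{proof}

\subsection{Return to the van der Pol equation}\label{sec:exact}

Averaging leaves a small error at the final time. We remove it with a topological argument.

\begin{lemma}\label{le:exact}
Fix $N\ge2$ and $W\ge1$. Suppose that a smooth $u$ synchronises the averaged chain from $A(0)$ in a time $T$, with averaged cost at most $W/2$. If $Z(0)\to A(0)$ as $\mu\to0$, then $\tmin\le2(T+1)/\mu$ for all small enough $\mu$.
\end{lemma}

\begin{proof}
The linearisation of Eq.~\eqref{eq:avg} at a synchronised state is the linear part of Eq.~\eqref{eq:polar}. By Lemma~\ref{le:heat}, smooth controls steer any of its states to zero in unit time. Since the free evolution is invertible, they also steer zero to any state.

We can therefore choose $2N$ smooth controls $u_k$ on $[T,T+1]$ with the following property. If $u$ is continued by $\sum_kp_ku_k$, the final state $\Phi(p)\in\mathbb C^N$ is a local diffeomorphism of $p\in\mathbb R^{2N}$ at $p=0$. Let $\mathcal B$ be a closed ball around zero on which $\Phi$ is a diffeomorphism, and on which the extra averaged cost is at most $1/4$.

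We apply the corresponding forces \eqref{eq:force} to the exact chain, up to $t_f=2(T+1)/\mu$. The equation for $e^{it}Z$ is periodic in $t$ and smooth in the state. The first-order averaging theorem\cite{SVM} gives $e^{it}Z\to A$ as $\mu\to0$, uniformly for $\tau\le T+1$ and $p\in\mathcal B$. Since $\dot x_1=2\im Z_1+O(\mu)$, the work satisfies
\[
 \int_0^tF_1\dot x_1\,ds\longrightarrow4\int_0^\tau\re(\bar A_1u)\,d\tau',
\]
also uniformly. For small $\mu$, all these protocols thus have budget $W$.

The continuous maps $\Phi_\mu(p)=e^{it_f}Z(t_f)$ converge to $\Phi$ uniformly on $\mathcal B$. By invariance of the Brouwer degree, for small $\mu$ their images contain a fixed neighbourhood of $\Phi(0)$. The exactly synchronised states are those with all components equal to $e^{it_f}\zeta(\theta)$, for some $\theta$. One of them lies within $O(\mu)$ of $\Phi(0)$, and is therefore reached.
\end{proof}

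Lemmas~\ref{le:relay} and~\ref{le:exact} give the upper bound in Eq.~\eqref{eq:main}. This completes the proof of Theorem~\ref{th:main}.

\section{Physical interpretation of the results}\label{sec:phys}

The slowest decaying mode of the linear part of Eq.~\eqref{eq:polar} sets a relaxation time $t_R\asymp N^2/\mu$ for a long chain. Take $\delta=1/N$, so that the two ends differ in phase by an amount of order unity. In the small damping limit, Theorem~\ref{th:main} gives
\begin{equation}\label{eq:accel}
 \frac{t_R}{\tmin}\asymp\ln N,\qquad 1\le W\le\exp(3^{N/2})-2 .
\end{equation}
The acceleration factor stays bounded as $\mu\to0$, and its order does not depend on the budget over this whole range. This is in sharp contrast with the factor $\mu^{-2}$ for one oscillator.\cite{RM24}

The logarithm has a simple origin. A diffusive signal that crosses a distance $D$ in a time $\tau$ is attenuated by $e^{-cD^2/\tau}$. At the end of the screening layer its size is at most of order unity, and on arrival it must compete with the initial gradient $\delta$. Equating the two gives $\tau\asymp D^2/\ln(1/\delta)$.

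The contrast with one oscillator is not due to our choice of cost. In Sec.~\ref{sec:lower}, the budget was only used to bound $\cM_0$. If we assume instead that $|x_j|\le W$ at the driven nodes, Eq.~\eqref{eq:cube} gives $\cM_0\le\max(W^4,C\cM_0^{1/3})$, and the lower bounds are unchanged. Now let $W_{\rm d}=\mu\int\max(x_1^2-1,0)\,\dot x_1^2\,dt$, which is the cost of Ref.~\onlinecite{RM24} for the trajectories considered there. The Cauchy--Schwarz inequality gives $x_1^4\le C(1+W_{\rm d}t_f/\mu)$. So $W_{\rm d}$ also enters the speed limit only through a double logarithm.

Nor is the monotonic profile essential. Let $\theta_j=\Theta(j/N)$, with $\Theta$ any fixed non-constant Lipschitz function, and let $\ell=o(N)$. We apply Theorem~\ref{th:net} with $L$ a small multiple of $N$, and $T$ a small multiple of $N^2/\ln N$. The left side of Eq.~\eqref{eq:net} is of order $N$, whereas for $\eta=0$ the right side is $o(N)$. Lemmas~\ref{le:local} and~\ref{le:exact} give the opposite bound. Hence $\tmin\asymp N^2/(\mu\ln N)$ for large $N$ and small enough $\mu$, with constants that now depend on $\Theta$.

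\section{Generalisation of the results}\label{sec:gen}

\subsection{Rayleigh--van der Pol oscillator with arbitrary damping}\label{sec:rayleigh}

The restriction $\mu\le1/D$ came from the change of variables in Sec.~\ref{sec:grad}. No such change is needed for the network
\begin{equation}\label{eq:rvdp}
 \ddot x_j+\mu(x_j^2+\dot x_j^2-1)\dot x_j+x_j=\mu\kappa(\Delta\dot x)_j+F_j(t),
\end{equation}
whose limit cycle is $\bm X(\theta)=(\cos\theta,-\sin\theta)$ for every $\mu$.

\begin{theorem}\label{th:rvdp}
For Eq.~\eqref{eq:rvdp}, Theorem~\ref{th:net} holds for all $\mu>0$ and $2\le L\le T$, with $T^4$ in place of $T^2$ in Eq.~\eqref{eq:net}. The lower bound of Theorem~\ref{th:main} holds for all $\mu>0$, with constants independent of $\mu$.
\end{theorem}

\begin{proof}
We now set $Z_j=x_j+i\dot x_j$ and $B_j=e^{it}Z_j$. At undriven nodes, $\dot Z_j=-iZ_j+i\mu\im G_j(Z)$. Thus $B_j'$ is twice the orthogonal projection of $G_j(B)$ onto the line $ie^{it}\mathbb R$, and
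\begin{equation}\label{eq:exactdiss}
 \langle G_j(B),B_j'\rangle=\tfrac12|B_j'|^2 .
\end{equation}
Equation~\eqref{eq:crude} still holds. Equation~\eqref{eq:local} is replaced by
\[
 (|Z_j|^2)'=4\dot x_j\im G_j(Z)\le-\dot x_j^4+C+C\sum_{k\sim j}|\dot x_k|^{4/3}.
\]
The argument leading to Eq.~\eqref{eq:poly}, with $\dot x$ in place of $x$, gives $|B_j|^2\le CT$ for $d_j\ge\ell_1-3$. The flux across an edge leaving $V$ is therefore $O(T^2)$. With the same weights as before and Eq.~\eqref{eq:exactdiss}, we get
\[
 \mathcal L'+\frac14\sum_V\rho_j|B_j'|^2\le CT^{-2}\mathcal L+C|V|T^2\beta
\]
instead of Eq.~\eqref{eq:weighted}. The rest of the proof of Theorem~\ref{th:net} is unchanged. For the chain, the extra factor $T^2\le\delta^{-4}$ is absorbed by decreasing $c_1$.
\end{proof}

For this oscillator, the speed limit thus persists as $N\to\infty$ with the damping fixed.

\subsection{Chain starting from rest}\label{sec:rest}

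We return to the van der Pol chain. The diffusive limit arises because existing phases have to be changed. Oscillators at rest have no phase, and can be given a common one from the outset.

\begin{theorem}\label{th:rest}
Let $N$ exceed a constant depending on $\kappa$, and let $W\ge1$ satisfy $\ell\le N/2$. If the chain starts from $x_j=\dot x_j=0$, then $cN/\mu\le\tmin\le CN/\mu$ for all small enough $\mu$.
\end{theorem}

\begin{proof}
Suppose that $\tau_f\le T=c_2N$. Lemma~\ref{le:screen} bounds $Z_j$ for $j\ge2N/3$. There,
\[
 |(e^{it}Z_j)'|=|f_j|\le C\max_{|k-j|\le1}|Z_k| .
\]
Since $Z(0)=0$, integrating this $L=\lfloor N/4\rfloor$ times gives $|Z_N|\le C(CT)^L/L!$. For small $c_2$ and large $N$, this is less than $1/2$. The last oscillator has then not reached the cycle, which proves the lower bound.

For the upper bound, we apply to Eq.~\eqref{eq:avg} a smooth real pulse $u\ge0$, supported in $[0,1]$, with $\int u\,d\tau=1/8$. The amplitudes remain real and obey the comparison principle. During the pulse $0\le A_j\le e/8$, so its averaged cost is below $1/4$. Afterwards, $0\le A_j\le1$. Moreover, $A_1(1)\ge c$, $A_1'\ge-2\kappa A_1$, and $A_j'\ge\kappa A_{j-1}-2\kappa A_j$ for $j>1$. Hence
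\[
 A_j(1+N/\kappa)\ge c\,e^{-2N}\frac{N^{j-1}}{(j-1)!}\ge c\,e^{-2N}.
\]
We compare with the spatially uniform solution, which obeys $A'=A-A^3$. After a further time $CN$, we obtain $0\le1-A_j\le e^{-N}$ for all $j$. Lemma~\ref{le:local}, with $\varepsilon=e^{-N}$, completes the synchronisation in a time $CN$ and at a cost below $1/4$. Lemma~\ref{le:exact} concludes the proof.
\end{proof}

Compare this with $\delta=N^{-p}$ in Theorem~\ref{th:main}, for any fixed $p\ge1$. For large $p$, the chain starts extremely close to synchrony. Yet its minimum time exceeds that of the chain at rest by a factor of order $N/(p\ln N)$. This is a Mpemba effect: the state further from the target reaches it first. Such an effect has recently been reported for the free relaxation of two coupled quantum oscillators.\cite{LLL} Here it survives optimisation over all protocols, and its size diverges with $N$.

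\section{Conclusions and perspectives}\label{sec:concl}

We have determined, up to a constant factor, the minimum time needed to synchronise a weakly damped van der Pol chain from one end, for slowly varying initial phases. Size, work and initial mismatch combine into the single law \eqref{eq:law}. Work acts only by setting the depth $\log_3\ln(W+2)$ to which the driving penetrates. The base three is the degree of the non-linear friction. It appears both in the screening estimate \eqref{eq:cube} and in the relay \eqref{eq:flat}, which is why the two bounds match.

Several questions remain open. We have not identified the constant in Eq.~\eqref{eq:law}, and the threshold $\mu_0$ for the upper bound is not explicit. On general networks, we have proved only the lower bound. For van der Pol oscillators with fixed $\mu$ and $N\to\infty$, the frequency depends on the local phase gradient and the gradient structure of Sec.~\ref{sec:grad} is lost. Our argument does not cover that regime, although Theorem~\ref{th:rvdp} gives the lower bound there for a closely related oscillator. Finally, it would be interesting to treat phase gradients of order unity, for which phase slips may offer another route to synchrony.

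\appendix

\section{Control of the discrete heat equation}

Here we prove Lemma~\ref{le:heat} by the moment method.\cite{FR,LZ} The eigenvectors and eigenvalues of $-\kappa\Delta$ are
\[
 \psi_k(j)=\cos\frac{\pi k(j-\frac12)}n,\qquad \lambda_k=4\kappa\sin^2\frac{\pi k}{2n},\qquad k=0,\dots,n-1 .
\]
We have $\psi_k(1)\ge1-k/n\ge1/(k+1)$. Since $|k-l|\le k+l\le2n-|k-l|$,
\begin{equation}\label{eq:gap}
 |\lambda_k-\lambda_l|=4\kappa\sin\frac{\pi|k-l|}{2n}\sin\frac{\pi(k+l)}{2n}\ge\frac{4\kappa(k-l)^2}{n^2}.
\end{equation}
The condition $v(T)=0$ is equivalent to
\begin{equation}\label{eq:moments}
 \psi_k(1)\int_0^Td\tau\,b(\tau)e^{\lambda_k\tau}=-\hat v_k
 \quad\text{for all }k,\qquad \hat v_k\equiv\sum_j\psi_k(j)v_j(0).
\end{equation}

We use the following standard fact (Theorem 1.3.5 of Ref.~\onlinecite{Ho}). If $w_0\ge w_1\ge\dots>0$ is summable, there is a smooth $\chi\ge0$ of unit integral, supported in an interval of length $\sum_pw_p$, with $\|\chi^{(p)}\|\le2^p/(w_0\cdots w_p)$. We take
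\[
 w_0=\frac T4,\qquad w_p=\frac T{12M}\min\bigl\{1,(M/p)^{3/2}\bigr\},\quad p\ge1 .
\]
The sum is at most $T/2$, so we can place the support in $[T/2,T]$. As $1/T\le M$, we have $2/w_{p+m}\le24(M+p+m)^3$. Using the monotonicity of the $w_p$ and the inequality $z^{3m}\le m!^3e^{3z}$, we find
\begin{equation}\label{eq:chi}
 \|\chi^{(p+m)}\|\le\frac4T\,C^mm!^3e^{3M}\Bigl[\frac{CM}T\max\bigl\{1,(p/M)^{3/2}\bigr\}\Bigr]^p .
\end{equation}

Now we define
\[
 b_k(\tau)=e^{-\lambda_k\tau}\prod_{l\ne k}\Bigl(1+\frac{\partial_\tau}{\lambda_l-\lambda_k}\Bigr)\chi(\tau).
\]
Integration by parts gives $\int b_ke^{\lambda_l\tau}d\tau=\delta_{kl}$. Hence $b=-\sum_k\hat v_kb_k/\psi_k(1)$ solves Eq.~\eqref{eq:moments}.

By Eq.~\eqref{eq:gap}, the modulus of the coefficient of $\partial_\tau^p$ in the product is at most the coefficient of $z^p$ in
\[
 \prod_{l\ge1}\Bigl(1+\frac{n^2z}{4\kappa l^2}\Bigr)^2=\Bigl(\frac{\sinh\xi}\xi\Bigr)^2,\qquad \xi=\frac{\pi n}2\sqrt{\frac z\kappa}.
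\]
The latter is at most $(Cn^2)^p/(2p)!$. When this is combined with Eq.~\eqref{eq:chi}, the sum over $p$ is bounded by
\[
 \sum_{p\ge0}\frac{(CM^2)^p}{(2p)!}\max\bigl\{1,(p/M)^{3p/2}\bigr\}
 \le e^{CM}+\sum_{p\ge1}\Bigl(\frac{CM}p\Bigr)^{p/2}\le e^{CM},
\]
with a larger $C$ in each step. On the support of $\chi$, Eq.~\eqref{eq:gap} gives $e^{-\lambda_k\tau}\le e^{-2\kappa k^2/M}$. Since $\lambda_k\le4\kappa$, Leibniz's rule yields
\[
 \|b_k^{(m)}\|\le T^{-1}C^mm!^3e^{CM}e^{-2\kappa k^2/M}.
\]
Finally, $|\hat v_k|\le n\|v(0)\|$, $\sum_k(k+1)e^{-2\kappa k^2/M}\le CM$, and $n/T=M/n$. Summing over $k$ proves Eq.~\eqref{eq:heat}.

\begin{thebibliography}{99}

\bibitem{RM24} C.~R\'ios-Monje, C.~A.~Plata, D.~Gu\'ery-Odelin, and A.~Prados, ``Optimal synchronization to a limit cycle,'' Chaos \textbf{34}, 103146 (2024), arXiv:2407.03435.

\bibitem{IG23} F.~Impens and D.~Gu\'ery-Odelin, ``Shortcut to synchronization in classical and quantum systems,'' Sci. Rep. \textbf{13}, 453 (2023).

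\bibitem{GO23} D.~Gu\'ery-Odelin, C.~Jarzynski, C.~A.~Plata, A.~Prados, and E.~Trizac, ``Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics,'' Rep. Prog. Phys. \textbf{86}, 035902 (2023).

\bibitem{RM25} C.~R\'ios-Monje, C.~A.~Plata, D.~Gu\'ery-Odelin, and A.~Prados, ``Time-optimal synchronisation to self-sustained oscillations under bounded control,'' arXiv:2507.19560 (2025).

\bibitem{ATD} M.~Aifer, J.~Thingna, and S.~Deffner, ``Energetic cost for speedy synchronization in non-Hermitian quantum dynamics,'' arXiv:2305.16560 (2023).

\bibitem{OK} K.~P.~O'Keeffe, ``Learning to synchronize in minimum time,'' arXiv:2608.10354 (2026).

\bibitem{Kl} I.~Klickstein, I.~Kafle, S.~Bartaula, and F.~Sorrentino, ``Energy scaling with control distance in complex networks,'' arXiv:1801.09642 (2018).

\bibitem{Ke} J.~B.~Keller, ``On solutions of $\Delta u=f(u)$,'' Commun. Pure Appl. Math. \textbf{10}, 503 (1957).

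\bibitem{Os} R.~Osserman, ``On the inequality $\Delta u\ge f(u)$,'' Pacific J. Math. \textbf{7}, 1641 (1957).

\bibitem{AT} S.~Ani\c{t}a and D.~Tataru, ``Null controllability for the dissipative semilinear heat equation,'' Appl. Math. Optim. \textbf{46}, 97 (2002).

\bibitem{PZ} D.~Pighin and E.~Zuazua, ``Controllability under positivity constraints of semilinear heat equations,'' arXiv:1711.07678 (2017).

\bibitem{Ar} D.~G.~Aronson, ``Bounds for the fundamental solution of a parabolic equation,'' Bull. Am. Math. Soc. \textbf{73}, 890 (1967).

\bibitem{GS} Th.~Gallay and S.~Slijep\v{c}evi\'c, ``Energy flow in extended gradient partial differential equations,'' J. Dyn. Differ. Equ. \textbf{13}, 757 (2001).

\bibitem{FR} H.~O.~Fattorini and D.~L.~Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' Arch. Ration. Mech. Anal. \textbf{43}, 272 (1971).

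\bibitem{LZ} A.~L\'opez and E.~Zuazua, ``Some new results related to the null controllability of the 1-d heat equation,'' S\'eminaire \'Equations aux D\'eriv\'ees Partielles, \'Ecole Polytechnique (1997--1998).

\bibitem{ACU} F.~Alabau-Boussouira, P.~Cannarsa, and C.~Urbani, ``Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control,'' Nonlinear Differ. Equ. Appl. \textbf{29}, 38 (2022).

\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: introductory theory and examples,'' Int. J. Control \textbf{61}, 1327 (1995).

\bibitem{LMR} B.~Laroche, P.~Martin, and P.~Rouchon, ``Motion planning for the heat equation,'' Int. J. Robust Nonlinear Control \textbf{10}, 629 (2000).

\bibitem{Ve} F.~Verhulst, \emph{Nonlinear Differential Equations and Dynamical Systems}, 2nd ed. (Springer, 1996).

\bibitem{SVM} J.~A.~Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. (Springer, 2007).

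\bibitem{LLL} Y.~Li, W.~Li, and X.~Li, ``Synchronization Mpemba effect,'' arXiv:2611.04994 (2026).

\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. (Springer, 1990).

\end{thebibliography}

\end{document}
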